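\documentclass[letter, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}
\let\labelindent\relax
\usepackage{enumitem}
\setenumerate{label=(\roman*), wide, nosep}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\dist}{\mathrm{dist}}

\title{\LARGE \bf Recursive Neighbor Pruning from Random Opinions:\\ Exact Recovery on Well-Clustered Networks}
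\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive Neighbor Pruning (RNP) looks for communities by running a saturated opinion dynamics from random opinions and deleting the links between agents who end up disagreeing. Couthures et al.\ proved that one run separates groups with few external links exactly, but only from a set of starting opinions of exponentially small probability. We remove this restriction on the starting opinions. We keep their bound on external links, take a step size of at most $1/2$, and require each group to mix well and to be exposed evenly enough to the others. Some condition of this kind is unavoidable. The number of groups, their sizes and the degrees are otherwise arbitrary. On $N$ agents, a run from uniformly random opinions then makes every group unanimous in $O(\log N)$ steps with high probability. If there are several groups, it separates some of them with probability at least inverse polynomial in $N$. When the conditions hold on every union of groups, RNP therefore recovers the partition exactly with polynomially many retries, and a variant that retries by bisection recovers $m$ groups in $O(m\log^2N)$ steps. With a large enough constant gain, both algorithms reach the exact recovery threshold of the symmetric two-block stochastic block model.
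\end{abstract}

\section{Introduction}\label{sec:intro}

The communities of a network are sets of nodes that interact mostly with one another. When no one has access to the whole network, the nodes must find these sets by talking to their neighbors. They have no prior information on the answer, so a useful guarantee has to cover an uninformed initial state.

Recursive Neighbor Pruning (RNP)~\cite{rnp,extended} addresses this task with an opinion dynamics. Each agent displays its opinion multiplied by a gain $K>1$ and clipped to $[-1,1]$, and drifts toward the average of what its neighbors display. Links between agents of opposite signs are then deleted, and a new round starts from fresh random opinions.

The main guarantee for RNP is Theorem~1 of Couthures et al.~\cite{rnp}. It considers $N$ agents in $m$ groups, each agent having at most a fraction $\varepsilon<(K-1)/(2K)$ of its links outside its group. Assign a sign to each group. If \emph{every} agent starts with the sign of its group, with a margin, then one round cuts exactly the links between groups of opposite signs. A random start has this property with probability at most $2^{-N}$ for each choice of signs, and the behavior from typical opinions is left open in~\cite{rnp}. We settle this question for well-clustered networks.

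\emph{Related work.} Consensus thresholds, invariant sets and robustness estimates for this dynamics are given in~\cite{robust,extended}. The theory of monotone systems~\cite{hirsch} yields generic convergence in continuous time~\cite{robust}, but it does not say which equilibrium is reached or when. Xing et al.~\cite{xing} recover two planted communities from equilibria seen by a central observer. For a random start, the closest result we know is that of Cruciani et al.~\cite{cruciani} on the 2-Choices dynamics. It reveals two equal communities of a regular graph with constant probability, when the external fraction is $O(N^{-1/2})$ and the nontrivial eigenvalues of the communities are $O(N^{-1/4})$. We allow both quantities to be constants, at the price of a smaller probability per round. Linear averaging has guarantees for nearly regular or volume-regular graphs~\cite{findplace,volreg} and for clusters of balanced size~\cite{sun}.

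Several of our tools are borrowed. That the cohesion of a cluster depends on the unevenness of the external influence was observed in~\cite{robust}, and inequality~\eqref{eq:spread} below is a discrete-time estimate of that kind. Invariant cones are standard in dominance analysis~\cite{forni}. Deriving volume bounds from the Borsuk--Ulam theorem follows the idea of waist inequalities~\cite{gromov}. Bisection between two basins of attraction is known in fluid dynamics as edge tracking~\cite{skufca}.

\emph{Contributions.} We use a step size $h\le1/2$ and add one inequality to the hypothesis of~\cite{rnp} (Assumption~\ref{ass:main}). (i) We prove that the conclusion of~\cite[Theorem~1]{rnp} holds, for some choice of signs, from almost every initial state, and after $O(\log N)$ steps with high probability. (ii) For $m\ge2$, we show that the signs are not all equal with probability at least $N^{-C}$, and that each choice of signs has probability at least $N^{-Cm^2}$, where $C$ depends on neither $N$ nor $m$. These results form Theorem~\ref{thm:main}. (iii) When the assumption holds on all unions of groups, we deduce exact recovery for RNP, and for a variant that needs only $O(\log N)$ rounds per split. (iv) We verify the assumption in two settings. For $K\ge4$, it holds on every graph with $K(\rho+10\varepsilon)<1$, where $\rho$ bounds the moduli of the nontrivial eigenvalues of the groups, whereas the conclusion can fail for $K\varepsilon>1$ even when the groups are cliques. On block models with finitely many blocks of linear size and comparable, at least logarithmic degrees, it holds in the whole range $\varepsilon<(K-1)/(2K)$.

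\emph{Notation.} $\one$ is the all-ones vector and $a_+=\max(a,0)$. Inequalities, positive parts and scalar functions apply to vectors entrywise. Unless stated otherwise, distances and balls in $\R^N$ refer to $\|\cdot\|_\infty$. Cubes are closed and axis-parallel. The letter $C$ denotes constants that may change from line to line and depend only on the parameters $K,h,\varepsilon,\theta,\chi$ of Section~\ref{sec:model}. Since $N\ge2$, constant factors can be absorbed into $N^C$.

\section{Problem Setting and Model}\label{sec:model}

\subsection{Graph and dynamics}

Let $\Gcal$ be a simple undirected graph on $\Vcal=\{1,\dots,N\}$ with adjacency matrix $A$ and degrees $d_i\ge1$. Put $D=\mathrm{diag}(d_i)$ and $P=D^{-1}A$. Fix $K>1$ and let $s(a)=\min(1,\max(-1,Ka))$. The opinions follow $x(t+1)=F(x(t))$, where
\begin{equation}\label{eq:dyn}
F(x)=(1-h)x+hPs(x),\qquad x\in\R^N .
\end{equation}
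For $h\in(0,1]$, the map $F$ is odd, order preserving and $K$-Lipschitz. It leaves the cubes $\Xcal=[-1,1]^N$ and $\Ycal=[-3,3]^N$ invariant.

\subsection{Well-clustered partitions}

Let $\Vcal_1,\dots,\Vcal_m$ be a partition of $\Vcal$ into \emph{groups}, and let $\xi_i$ be the fraction of the neighbors of $i$ that lie outside its group. For a union of groups $\Wcal$, define
\[
\|x\|_{\Wcal}^2=\sum_{i\in\Wcal}d_ix_i^2\Big/\sum_{i\in\Wcal}d_i .
\]
We write $\|\cdot\|_c$ when $\Wcal=\Vcal_c$. When $\Wcal=\Vcal$ we write $\|\cdot\|$, also for the operator norm, and $\langle\cdot,\cdot\rangle$ for the inner product. Since $\sum_id_i\le N^2$,
\begin{equation}\label{eq:norms}
\|x\|_{\Wcal}\le\max_{i\in\Wcal}|x_i|\le N\|x\|_{\Wcal}.
\end{equation}
The matrix $P$ is self-adjoint with norm $1$. Let $H$ be the orthogonal projection that replaces each entry by the degree-weighted mean over its group, and let $\Pi=I-H$. The partition has \emph{type} $(\varepsilon,\theta,\chi)$ if
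\begin{enumerate}[label=(\alph*)]
\item $\xi_i\le\varepsilon$ for all $i$;
\item $\|\Pi P\Pi\|\le\theta$;
\item $\|\Pi PH\|\le\chi$, and $\|\Pi Pu\|_c\le\chi$ for every $c$ and every $u\in\Xcal$ that is constant on $\Vcal_c$.
\end{enumerate}
Thus $\theta$ controls the mixing inside the groups, and $\chi$ measures how unevenly the members of a group can be influenced from outside.

\begin{assumption}\label{ass:main}
The step size satisfies $0<h\le1/2$, and the partition has type $(\varepsilon,\theta,\chi)$ with
\begin{equation}\label{eq:ass}
\Delta:=1-\frac1K-2\varepsilon>0,\qquad \theta+\frac{4\chi}{\Delta^2}<\frac1K .
\end{equation}
\end{assumption}

The inequality $\Delta>0$ is the hypothesis of~\cite[Theorem~1]{rnp}. For a single group, one can take $\varepsilon=\chi=0$, and the second inequality becomes the indivisibility condition of~\cite[Corollary~1]{rnp}. We say that Assumption~\ref{ass:main} holds \emph{hereditarily} if it holds, with the same parameters, on the subgraph induced by each union of groups.

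We record some consequences. If $u$ takes equal values at the two ends of every internal edge, then $u^\top(D-A)u$ is the sum of $(u_i-u_j)^2$ over the external edges. This is at most $2\sum_i\xi_id_iu_i^2$, so
\begin{equation}\label{eq:ray}
\langle u,Pu\rangle\ge(1-2\varepsilon)\|u\|^2 .
\end{equation}
In particular, each group induces a connected subgraph. Otherwise~\eqref{eq:ray} would apply to some $u\ne0$ with $Hu=0$, contradicting $\theta<1/K<1-2\varepsilon$. Next, $HP\Pi$ is the adjoint of $\Pi PH$, and $\langle Hu,PHu\rangle\ge0$ by~\eqref{eq:ray}. Hence, for all $u$,
\begin{equation}\label{eq:bulk}
\|P\Pi\|\le\theta+\chi,\qquad \langle u,Pu\rangle\ge-(\theta+\chi)\|u\|^2 .
\end{equation}
Restriction to a union of groups $\Wcal$ commutes with $H$. The operator bounds in (b) and (c), as well as~\eqref{eq:ray} and~\eqref{eq:bulk}, therefore also hold for the principal submatrix $P_{\Wcal}$ in the norm $\|\cdot\|_{\Wcal}$. We write $P_c$ for $P_{\Vcal_c}$, and set
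\[
\gamma=1-K(\theta+\chi)>0,\qquad \nu=1+hK\Delta/8>1 .
\]

\section{The Pruning Algorithms}\label{sec:algo}

In a \emph{round} of RNP~\cite{rnp}, the agents draw $x(0)$ uniformly on $\Xcal$, perform $T_{\max}$ steps of~\eqref{eq:dyn} on the current graph, and delete each edge $ij$ with $s(x_i)s(x_j)<0$. RNP halts after $N_{\mathrm{retry}}$ consecutive rounds without a deletion and outputs the connected components.

A round that ends in consensus is not wasted, because every agent learns which sign won. Algorithm~\ref{algo:bis} uses this information. The agents keep their random numbers and shift them against the winning sign, halving the shift each time. Each agent computes its shift from its own action, so no new kind of message is needed. Private opinions now range over $[-3,3]$, and public actions remain in $[-1,1]$. The small fresh noise $u_i$ keeps each round random conditionally on the earlier cuts.

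\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$\Gcal$; $K$, $h$, $T_{\max}$, $R$}
\Output{Connected components of the final graph}
\Repeat{this phase of $R$ rounds deleted no edge}{
 each $i$ draws $y_i$ uniformly on $[-1,1]$ and sets $\alpha_i\gets0$\;
 \For{$n=1$ \KwTo $R$}{
  each $i$ draws $u_i$ uniformly on $[-1,1]$ and sets $x_i\gets y_i+\alpha_i+2^{-R}u_i$\;
  perform $T_{\max}$ steps of~\eqref{eq:dyn} on the current graph\;
  delete each edge $ij$ with $s(x_i)s(x_j)<0$\;
  each $i$ sets $\alpha_i\gets\alpha_i-2^{1-n}s(x_i)$\;
 }
}
\caption{RNP with bisection}\label{algo:bis}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

We first discuss the scope of Assumption~\ref{ass:main}. We then show that a group either falls into a trap, where it soon becomes unanimous, or stays in a nearly linear regime, where nearby trajectories move apart. Remaining in the second regime is a condition of codimension one for a given group, and of codimension $m$ for all groups together. A random path between the two consensus states should thus avoid the states in which all groups hesitate, and must then pass through states in which two groups have made opposite choices. Theorem~\ref{thm:main} makes this quantitative.

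\subsection{Scope and necessity of the assumption}

Let $\Gcal_c$ be the subgraph induced by $\Vcal_c$. Let $\rho(\Gcal_c)$ be the largest modulus of an eigenvalue of its random-walk matrix, one copy of the eigenvalue $1$ being excluded.

\begin{proposition}[Arbitrary external links]\label{prop:worst}
Suppose that $\xi_i\le\varepsilon<1/2$ for all $i$ and $\rho(\Gcal_c)\le\rho<1$ for all $c$. Then the partition has type $(\varepsilon,\rho+\varepsilon,\varepsilon)$ on every union of groups. In particular, Assumption~\ref{ass:main} holds hereditarily if $0<h\le1/2$, $K\ge4$ and $K(\rho+10\varepsilon)<1$.
\end{proposition}

\begin{proof}
Deleting groups preserves the hypotheses, so it suffices to treat $\Gcal$. Let $Hu=0$. Dropping the external edges and using the spectral gap of each $\Gcal_c$ gives
\begin{align*}
u^\top(D-A)u&\ge(1-\rho)\sum_c\min_{a}\sum_{i\in\Vcal_c}(1-\xi_i)d_i(u_i-a)^2\\
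&\ge(1-\rho)(1-\varepsilon)\,u^\top Du .
\end{align*}
Hence $u^\top Au\le(\rho+\varepsilon)u^\top Du$. The internal and external edges contribute at least $-\rho\,u^\top Du$ and $-\varepsilon\,u^\top Du$ to $u^\top Au$, respectively. This proves (b).

Let $L$ be $D^{-1}$ times the Laplacian of the external edges. It is self-adjoint with spectrum in $[0,2\varepsilon]$, and $PH=H-LH$. So $\Pi PH=-\Pi(L-\varepsilon I)H$ has norm at most $\varepsilon$. If $u\in\Xcal$ equals $a$ on $\Vcal_c$, the entries of $Pu$ on $\Vcal_c$ lie in $[a-\varepsilon(1+a),a+\varepsilon(1-a)]$. This interval has length $2\varepsilon$, so $\|\Pi Pu\|_c\le\varepsilon$. This proves (c).

Under the last hypotheses, $\varepsilon<1/40$, so $\Delta>0.7$ and $4/\Delta^2<9$, which gives~\eqref{eq:ass}.
\end{proof}

Proposition~\ref{prop:worst} covers bounded degrees and groups of very different sizes. The condition $\Delta>0$ alone cannot make the groups unanimous from almost every state, since it still holds after two groups are merged. Good internal mixing does not repair this, so a condition on $\chi$ is needed as well.

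\begin{proposition}[Cliques can be cut]\label{prop:counter}
Let $K>3$, $1/K<\varepsilon<(K-1)/(2K)$ and $\theta>0$. There is a graph partitioned into three cliques, of type $(\varepsilon,\theta,\varepsilon)$, and a subset of $\Xcal$ of positive volume from which a round cuts a clique in half, whatever $T_{\max}$.
\end{proposition}

\begin{proof}
Take $n$ large and let $q$ be the largest integer with $q/(2n-1+q)\le\varepsilon$. Let $\Vcal_1,\Vcal_2$ be cliques of size $nq$ and $\Vcal_3$ a clique of size $2n$. Join each node in the first half of $\Vcal_3$ to $q$ nodes of $\Vcal_1$, and each node in the second half to $q$ nodes of $\Vcal_2$, using every node of $\Vcal_1\cup\Vcal_2$ once. The external edges form disjoint stars and contribute at most $(n(2n-1+q))^{-1/2}$ to $\|\Pi P\Pi\|$. The cliques contribute at most $1/\min_id_i$. Both terms tend to $0$, and Proposition~\ref{prop:worst} allows $\chi=\varepsilon$.

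Let $u=1$ on $\Vcal_1$ and on the first half of $\Vcal_3$, and $u=-1$ elsewhere. For large $n$ and all $i$, we have $u_i(Pu)_i\ge(q-1)/(2n-1+q)>1/K$. So $\{x\in\Xcal: u_ix_i\ge1/K\ \forall i\}$ is invariant.
\end{proof}

Assumption~\ref{ass:main} is in force for the rest of this section.

\subsection{Confinement in mean square}

Group $c$ is \emph{locked at} $\pm1$ in state $x$ if $\pm x_i\ge1/K$ for all $i\in\Vcal_c$. It then stays locked, because $\pm(Ps(x))_i\ge1-2\varepsilon>1/K$ on $\Vcal_c$~\cite[Proposition~3]{rnp}. Define the closed \emph{traps}
\[
\Tcal_c^{\pm}=\big\{x\in\R^N:\ \|(\one/K\mp x)_+\|_c\le\Delta/K\big\}.
\]
A trap may contain states in which some members of the group have the wrong sign.

\begin{proposition}[Traps]\label{prop:trap}
Let $r_0=h\gamma\Delta/K^2$. If $\dist(x,\Tcal_c^\pm)\le r_0$, then $F(x)\in\Tcal_c^\pm$. From any state in $\Tcal_c^\pm$, group $c$ locks at $\pm1$ within $C\log N$ steps.
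\end{proposition}

\begin{proof}
By symmetry we treat the sign $+$. Let $x\in\Tcal_c^+$, and let $w$ and $w'$ be the restrictions of $(\one/K-x)_+$ and $(\one/K-F(x))_+$ to $\Vcal_c$. We have $s(x_j)\ge1-Kw_j$ on $\Vcal_c$ and $s(x_j)\ge-1$ elsewhere. So, for $i\in\Vcal_c$,
\begin{equation}\label{eq:deficit}
\tfrac1K-F(x)_i\le(1-h)\big(\tfrac1K-x_i\big)+h\big(K(P_cw)_i-\Delta\big).
\end{equation}
The mean of $w$ lies in $[0,\Delta/K]$, so $K(P_cw)_i-\Delta\le K(P_c\Pi w)_i$. Hence $w'\le(1-h)w+hK|P_c\Pi w|$, and~\eqref{eq:bulk} gives
\[
\|w'\|_c\le(1-h\gamma)\|w\|_c\le\Delta/K-Kr_0 .
\]
As $F$ is $K$-Lipschitz, the first claim follows.

By this contraction and~\eqref{eq:norms}, all entries of $w$ are at most $\Delta/(2K)$ from time $C\log N$ on. From then on, \eqref{eq:deficit} shows that $e(t)=1/K-x_i(t)$ satisfies $e(t+1)\le(1-h)e(t)-h\Delta/2$. Thus $e\le0$ after $\lceil1/h\rceil$ further steps.
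\end{proof}

The two traps of a group are therefore invariant and disjoint. We call group $c$ \emph{undecided} in a state that lies in neither. A group that is undecided at time $T$ was undecided at all earlier times.

\subsection{Instability of undecided groups}

Let $t_0$ be the least integer with $3(1-h\gamma)^{t_0}\le\Delta^2/(12K)$. It does not depend on $N$.

\begin{proposition}[Few saturated agents]\label{prop:few}
Let $x(0)\in\Ycal$ and $t\ge t_0$. If group $c$ is undecided in $x(t)$, then its members with $|x_i(t)|>1/K$ carry at most a fraction $\Delta^2/8$ of $\sum_{i\in\Vcal_c}d_i$.
\end{proposition}

\begin{proof}
Put $v(t)=\|\Pi x(t)\|_c$. Write $s(x(t))=u+e$, where $u\in\Xcal$ is obtained by replacing the entries on $\Vcal_c$ by their weighted mean. Then $e=\Pi e$ is supported on $\Vcal_c$, and $\|e\|_c\le Kv(t)$ because $s$ is $K$-Lipschitz. By (b) and (c),
\begin{equation}\label{eq:spread}
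v(t+1)\le(1-h+hK\theta)v(t)+h\chi .
\end{equation}
Now $v(0)\le3$, and $\chi/(1-K\theta)\le\Delta^2/(4K)$ by~\eqref{eq:ass}. So $v(t)\le\Delta^2/(3K)$ for $t\ge t_0$.

Let $\bar x$ be the weighted mean of $x(t)$ on $\Vcal_c$, and assume by symmetry that $\bar x\ge0$. Put $g=(1/K-\bar x)_+$. On $\Vcal_c$ we have $(\one/K-x(t))_+\le|g\one-\Pi x(t)|$. Since $x(t)\notin\Tcal_c^+$, it follows that $\Delta^2/K^2<g^2+v(t)^2$, and so $g^2>8\Delta^2/(9K^2)$. Any agent with $|x_i(t)|>1/K$ has $|x_i(t)-\bar x|>g$. Chebyshev's inequality bounds the weight of these agents by $v(t)^2/g^2\le\Delta^2/8$.
\end{proof}

Given two trajectories $x(t)$ and $x'(t)$, write
\[
s(x'(t))-s(x(t))=K\Lambda_t\,(x'(t)-x(t)).
\]
Here $\Lambda_t$ is diagonal with entries in $[0,1]$, taken equal to $1$ where both opinions lie in $[-1/K,1/K]$. For a union of groups $\Wcal$, consider the linear system on $\R^{\Wcal}$
\begin{equation}\label{eq:lin}
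z(t+1)=(1-h)z(t)+hKP_{\Wcal}\Lambda_tz(t).
\end{equation}
For $\Wcal=\Vcal$, the difference $x'(t)-x(t)$ is a solution.

\begin{proposition}[Expanding cone]\label{prop:cone}
Let $x(0),x'(0)\in\Ycal$ and $T\ge t_0$. Suppose that every group in $\Wcal$ is undecided in both $x(T)$ and $x'(T)$. Then any solution of~\eqref{eq:lin} with $\|\Pi z(t_0)\|_{\Wcal}\le\|Hz(t_0)\|_{\Wcal}$ satisfies
\[
\|Hz(T)\|_{\Wcal}\ge\nu^{T-t_0}\|Hz(t_0)\|_{\Wcal}.
\]
\end{proposition}

\begin{proof}
We drop the index $\Wcal$. Let $t_0\le t<T$, $z=z(t)$ and $z'=z(t+1)$. By homogeneity and induction, it suffices to assume $\|\Pi z\|\le\|Hz\|=1$ and to show that $\|Hz'\|\ge\max(\nu,\|\Pi z'\|)$.

Put $\omega=\Delta/2$ and $b=1+\omega\le3/2$. Let $\Sigma$ be the coordinate projection onto the nodes where $\Lambda_t\ne1$. Proposition~\ref{prop:few}, applied to both trajectories, shows that these nodes have weight at most $\omega^2$ in each group. Hence $\|H\Sigma\|=\|\Sigma H\|\le\omega$ and $\|\Sigma z\|\le b$. For $u=\Lambda_tz$ we have
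\begin{align*}
Hu-Hz&=-H\Sigma(I-\Lambda_t)\Sigma z,\\
\Pi u&=\Pi\Lambda_t\Pi z-\Pi(I-\Lambda_t)\Sigma Hz .
\end{align*}
Therefore $\|Hu-Hz\|\le\omega b$ and $\|\Pi u\|\le b$. Using~\eqref{eq:ray}, (b) and (c), we obtain
\begin{align*}
\langle Hz,Pu\rangle&\ge\mu:=1/K+\Delta-(\omega+\chi)b,\\
\|\Pi Pu\|&\le\mu':=\chi(1+\omega b)+\theta b .
\end{align*}
Thus $\|Hz'\|\ge\langle Hz,z'\rangle\ge1-h+hK\mu$, while $\|\Pi z'\|\le1-h+hK\mu'$.

Since $1/K\le1-\Delta$, \eqref{eq:ass} gives $\chi\le\Delta^2(1-\Delta)/4\le\Delta/16$. So $(\omega+\chi)b\le27\Delta/32$ and $\mu\ge1/K+\Delta/8$, which yields $\|Hz'\|\ge\nu$. Finally,
\[
\mu-\mu'=\big[\tfrac1K-\theta-\chi(1+b^2)\big]+\big[\Delta-\omega(b+\theta)\big].
\]
The first bracket is positive by~\eqref{eq:ass}, as $1+b^2<4$. The second is nonnegative, as $b+\theta\le2-\Delta/2$.
\end{proof}

\subsection{Anti-concentration of the opinions}

Call a Borel set $Z\subseteq\R^N$ \emph{$(k,\eta)$-thin} if there is a $k$-dimensional subspace $\Lcal$ such that $\|x-x'\|_\infty\le\eta$ whenever $x,x'\in Z$ and $x-x'\in\Lcal$. Proposition~\ref{prop:cone} will produce thin sets at time $t_0$. By then the opinions are dependent, and a direct bound on their joint density would lose a factor exponential in $N$. The next result loses only a power of $N$ per dimension of $\Lcal$.

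\begin{proposition}[Thin sets are unlikely]\label{prop:thin}
Let $Z$ be $(k,\eta)$-thin, with $k\ge1$ and $\eta>0$.
\begin{enumerate}
\item If $y$ is uniform on a cube of side $r$, then $\Pr(y\in Z)\le3(2N\eta/r)^k$.
\item If $y$ is uniform on a cube of side $2$, then $\Pr(F^t(y)\in Z)\le N^{C_tk}\eta^{k-1/2}$, where $C_t$ depends only on $t$ and the parameters.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $Q$ be the cube. In the ball of radius $r/(2N)$ of $\Lcal$, choose a maximal set of vectors at mutual distances greater than $\eta$. The balls of radius $\eta$ around them cover that ball, so there are at least $(r/(2N\eta))^k$ of them. The translates of $Z\cap Q$ by these vectors are disjoint and lie in a cube of side $r(1+1/N)$, whose volume is less than $3r^N$.

(ii) Each affine piece of $F$ has linear part $J=(1-h)I+hKP\Lambda$, with $\Lambda$ diagonal with entries in $\{0,1\}$. For $u=\Lambda z$, \eqref{eq:bulk} and $h\le1/2$ give
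\[
\langle u,Jz\rangle\ge\big(1-h-hK(\theta+\chi)\big)\|u\|^2\ge h\gamma\|u\|^2 .
\]
So $\|u\|\le\|Jz\|/(h\gamma)$. Since $(1-h)z=Jz-hKPu$, the matrix $J$ is invertible and
\begin{equation}\label{eq:inv}
\|J^{-1}\|\le2+2K/\gamma .
\end{equation}

We may assume $\eta\le1$. We argue by induction on $t$, the case $t=0$ following from (i). Below, $C'$ depends only on $t$ and the parameters. Call a dyadic subcube $Q$ \emph{simple} if, for each $\tau<t$, fewer than $k$ indices $i$ are such that $|F^\tau(x)_i|=1/K$ for some $x\in Q$.

Suppose that $Q$ has side $r$ and is not simple. Then there are $\tau<t$, a set $\mathcal I$ of $k$ indices and signs $\sigma_i$ such that
\[
F^\tau(Q)\subseteq\{x:\ |x_i-\sigma_i/K|\le K^tr\ \ \forall i\in\mathcal I\}.
\]
The right-hand side is $(k,2K^tr)$-thin, and there are at most $t(2N)^k$ choices of $\tau$, $\mathcal I$ and the signs. By the induction hypothesis, the non-simple cubes of side $r$ have total probability at most
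\begin{equation}\label{eq:nonsimple}
N^{C'k}r^{k-1/2}.
\end{equation}

Suppose now that $Q$ is simple, of side $r$. Since $Q$ is connected, for each $\tau<t$ all but at most $k-1$ coordinates of $F^\tau$ remain, on $Q$, in one of the three intervals where $s$ is affine. So there are at most $3^{kt}$ affine maps, each a composition of $t$ pieces of $F$, such that $F^t$ agrees with one of them at every point of $Q$. By~\eqref{eq:norms} and~\eqref{eq:inv}, the preimage of $Z$ under each of these maps is $(k,N(2+2K/\gamma)^t\eta)$-thin. Then (i) gives
\begin{equation}\label{eq:simple}
\Pr(F^t(y)\in Z\mid y\in Q)\le N^{C'k}(\eta/r)^k .
\end{equation}

Subdivide the original cube dyadically, stopping at a cube once it is simple or has side at most $\eta$. All final cubes have side greater than $\eta/2$. Those of side $r<2$ have non-simple parents, so their total probability is at most $N^{C'k}(2r)^{k-1/2}$. This bound is trivially true for $r=2$ as well. Summing over the dyadic sides and using~\eqref{eq:nonsimple} and~\eqref{eq:simple}, we bound $\Pr(F^t(y)\in Z)$ by
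\[
N^{C'k}\eta^{k-1/2}+N^{2C'k}\sum_{r>\eta/2}(2r)^{k-1/2}(\eta/r)^k .
\]
Since $\sum_{r>\eta/2}r^{-1/2}\le5\eta^{-1/2}$, the claim follows.
\end{proof}

The exponent $k-1/2$ exceeds $k-1$. This lets us control a whole $(k-1)$-dimensional family of initial states at once.

\begin{proposition}[Random families]\label{prop:family}
Let $2\le k\le m$ and $T\ge t_0$. Let $\Mcal$ be the unit sphere of $\R^k$ or, if $k=2$, possibly the interval $[-2,2]$, with the Euclidean distance. Let $\Psi:\Mcal\to\Ycal$ be a random continuous map such that each $\Psi(a)$ is uniform on a cube of side $2$. Outside an event of probability at most $N^{Ck}\nu^{-T/2}$, the following holds: if $\Psi$ is $2N$-Lipschitz, then $F^T(\Psi(a))$ lies in some trap for every $a\in\Mcal$.
\end{proposition}

\begin{proof}
Put $\eta=6\nu^{t_0-T}$. The claim is trivial unless $\eta\le1$. Let $Z$ be the set of states $F^{t_0}(x)$ with $x\in\Ycal$ and all groups undecided in $F^T(x)$. Since $\Ycal$ has diameter $6$, Proposition~\ref{prop:cone} with $\Wcal=\Vcal$ shows that the difference $z$ of two points of $Z$ satisfies
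\[
\|Hz\|\le\max(\|\Pi z\|,\eta).
\]
Let $Z'$ be the open $\eta$-neighborhood of $Z$, and let two points of $Z'$ differ by a vector $v$ with $\Pi v=0$. There is a difference $z$ as above with $\|z-v\|\le2\eta$. Then $\|\Pi z\|\le2\eta$, so $\|Hz\|\le2\eta$ and $\|v\|=\|Hv\|\le4\eta$. As $\ker\Pi$ has dimension $m\ge k$, the set $Z'$ is $(k,4N\eta)$-thin.

Take a net of $\Mcal$ with mesh $\eta/(4NK^{t_0})$ and at most $N^{Ck}\eta^{1-k}$ points. For the sphere, one is obtained by projecting radially a grid on the faces of $[-1,1]^k$. If $\Psi$ is $2N$-Lipschitz and some $F^T(\Psi(a))$ lies in no trap, then $F^{t_0}(\Psi(a'))\in Z'$ for some $a'$ in the net. By Proposition~\ref{prop:thin}(ii) and a union bound, the latter event has probability at most $N^{Ck}\eta^{1/2}$.
\end{proof}

\subsection{Exact separation from a random start}

For $\sigma\in\{-1,1\}^m$, let $\Bcal_\sigma\subseteq\R^N$ be the set of initial states from which every group $c$ eventually locks at $\sigma_c$. Let $\Acal^\pm$ be the set of initial states from which at least one group eventually locks at $\pm1$. The states in $\Scal=\Acal^+\cap\Acal^-$ are those that split the network.

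\begin{theorem}[One-round separation from random opinions]\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $y$ be uniform on $\Xcal$ and let $\delta\in(0,1)$. There is $C=C(K,h,\varepsilon,\theta,\chi)$ such that the following hold.
\begin{enumerate}
\item With probability at least $1-\delta$, the trajectory from $y$ has all its groups locked at every time $t\ge C\log(N/\delta)$. A round of this length then cuts exactly the edges between groups of opposite signs. For a uniform start on any cube of side $r\le2$ in $\Ycal$, the same holds for $t\ge C\log(2N/(r\delta))$.
\item If $m\ge2$, then $\Pr(y\in\Scal)\ge N^{-C}$.
\item For every $\sigma\in\{-1,1\}^m$, $\Pr(y\in\Bcal_\sigma)\ge N^{-Cm^2}$.
\item If $m\ge2$, then with probability at least $1-\delta$ there is $\alpha^*\in[-2,2]$ such that $\Scal$ contains the ball of radius $(\delta/N)^C$ centered at $y+\alpha^*\one$.
\end{enumerate}
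\end{theorem}

\begin{proof}
(i) Fix $c$ and $T\ge t_0$. Let $x(0)$ and $x'(0)=x(0)+\alpha\one$, with $\alpha>0$, be two states of $\Ycal$ from which group $c$ is undecided at time $T$. The system~\eqref{eq:lin} has nonnegative coefficients, so $x'(t)-x(t)\ge(1-h)^t\alpha\one\ge2^{-t}\alpha\one$. Let $z$ solve~\eqref{eq:lin} with $\Wcal=\Vcal_c$ and $z(t_0)=2^{-t_0}\alpha\one$. Restricting to $\Vcal_c$ only removes nonnegative terms, so $0\le z(t)\le x'(t)-x(t)\le6\one$ on $\Vcal_c$ for $t\ge t_0$. Proposition~\ref{prop:cone} gives $2^{-t_0}\alpha\,\nu^{T-t_0}\le6$.

The set of states of $\Ycal$ that leave group $c$ undecided at time $T$ is therefore $(1,C\nu^{-T})$-thin. By Proposition~\ref{prop:thin}(i) and a union bound, some group is undecided at time $T$ with probability at most $CN^2\nu^{-T}/r$. This is at most $\delta$ for $T=\lceil C\log(2N/(r\delta))\rceil$. By Proposition~\ref{prop:trap}, trapped groups lock within $C\log N$ further steps.

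For the other items we use the following consequence of Proposition~\ref{prop:trap} and of the Lipschitz bound on $F$.
\begin{itemize}
\item[$(*)$] If $F^T(x)\in\Tcal_c^\pm$, then group $c$ eventually locks at $\pm1$ from every state within distance $r_0K^{-T}$ of $x$.
\end{itemize}
Given a continuous family $\Psi$ and a time $T$, let $\Mcal^\pm$ be the closed set of parameters $a$ with $F^T(\Psi(a))\in\bigcup_c\Tcal_c^\pm$.

(iv) Apply Proposition~\ref{prop:family} to $\Psi(\alpha)=y+\alpha\one$ on $[-2,2]$, with $T=\lceil C\log(N/\delta)\rceil$. With probability at least $1-\delta$, the sets $\Mcal^+$ and $\Mcal^-$ cover $[-2,2]$. They contain $2$ and $-2$, respectively, since all groups are locked in $y\pm2\one$. By connectedness they have a common point $\alpha^*$. By $(*)$, the ball of radius $r_0K^{-T}\ge(\delta/N)^C$ around $y+\alpha^*\one$ lies in $\Scal$.

(ii) and (iii). For $m=1$, (iii) follows from (i) and symmetry. Let $m\ge2$. Take $k=2$ and $\Bcal=\Scal$ for (ii), and $k=m$ and $\Bcal=\Bcal_\sigma$ for (iii). Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\R^k$, and let $\Phi$ be the standard normal distribution function. On the unit sphere $\Mcal$ of $\R^k$, define
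\[
\Psi(a)_i=2\Phi(a^\top g_i)-1 .
\]
The map $\Psi$ is odd, and each $\Psi(a)$ is uniform on $\Xcal$. Its Lipschitz constant is at most $\max_i\|g_i\|_2$, which exceeds $2N$ with probability at most $Nk/(4N^2)\le1/4$. Apply Proposition~\ref{prop:family} with $T=\lceil Ck\log N\rceil$. With probability at least $1/2$, the map $\Psi$ is $2N$-Lipschitz and $\Mcal=\Mcal^+\cup\Mcal^-$. We claim that, on this event, $\Bcal$ contains the ball of radius $r_0K^{-T}$ around some $\Psi(a^*)$.

For (ii), the sets $\Mcal^+$ and $\Mcal^-=-\Mcal^+$ are nonempty, closed and cover the circle. So they meet, and $(*)$ applies at a common point.

For (iii), define $f:\R^N\to[-1,1]^m$ by
\[
f_c(x)=\frac{\dist(x,\Tcal_c^-)-\dist(x,\Tcal_c^+)}{\dist(x,\Tcal_c^-)+\dist(x,\Tcal_c^+)} .
\]
This map is continuous and odd, and $f_c(x)=\pm1$ exactly when $x\in\Tcal_c^\pm$. Hence $G=f\circ F^T\circ\Psi$ is an odd continuous map from $\Mcal$ to the boundary of $[-1,1]^m$. The Borsuk--Ulam theorem states that an odd continuous map from the unit sphere of $\R^m$ to $\R^{m-1}$ has a zero~\cite{matousek}. Applied to the Euclidean projection of $G$ onto $\sigma^\perp$, it gives $a^*$ such that $G(a^*)$ is a multiple of $\sigma$. The only such points on the boundary are $\pm\sigma$. Replacing $a^*$ by $-a^*$ if necessary, we get $G(a^*)=\sigma$, and $(*)$ proves the claim.

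In both cases, $\Psi$ maps into $\Bcal$ a spherical cap of Euclidean radius $\ell=r_0K^{-T}/(2N)$. The sphere can be covered by at most $(3/\ell)^k$ such caps, so the cap has normalized measure at least $(\ell/3)^k$. Let $a$ be uniform on $\Mcal$ and independent of $\Psi$. Then $\Psi(a)$ has the law of $y$, and
\[
\Pr(y\in\Bcal)=\Pr(\Psi(a)\in\Bcal)\ge\tfrac12(\ell/3)^k\ge N^{-Ck^2}.\qedhere
\]
\end{proof}

Letting $\delta\to0$ in (i) shows that the basins $\Bcal_\sigma$ fill $\Xcal$ up to a null set. The sets certified in~\cite[Theorem~1]{rnp} fill at most a fraction $2^{m-N}$ of it.

\subsection{Consequences for the algorithms}

\begin{corollary}[Exact recovery]\label{cor:rec}
Let Assumption~\ref{ass:main} hold hereditarily and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item RNP with $N_{\mathrm{retry}}\ge N^C\log(N/\delta)$ and $T_{\max}\ge C\log(NN_{\mathrm{retry}}/\delta)$ outputs $\Vcal_1,\dots,\Vcal_m$ after at most $mN_{\mathrm{retry}}$ rounds.
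\item Algorithm~\ref{algo:bis} with $R\ge C\log(N/\delta)$ and $T_{\max}\ge CR$ outputs $\Vcal_1,\dots,\Vcal_m$ after at most $m$ phases. With the smallest such parameters, it uses $O(m\log^2(N/\delta))$ steps and scalar messages per edge.
\end{enumerate}
\end{corollary}

\begin{proof}
Call the current graph \emph{admissible} if each component is the subgraph of $\Gcal$ induced by a union of groups. Theorem~\ref{thm:main} applies to each component of such a graph, and $\Gcal$ is admissible because the groups are connected. Call a round \emph{clean} if it ends with all groups locked. A clean round preserves admissibility. It cuts a component if and only if that component started in its set $\Scal$, and the number of components then increases. So at most $m-1$ rounds make a cut as long as all rounds are clean.

(i) While the rounds are clean, RNP performs at most $mN_{\mathrm{retry}}$ of them. Apply Theorem~\ref{thm:main}(i), conditionally on the past, to each round and component with error $\delta/(2m^2N_{\mathrm{retry}})$. All rounds are then clean with probability at least $1-\delta/2$. In that case, the output is wrong only if, for one of the at most $m$ graphs visited, a component with several groups misses $\Scal$ in $N_{\mathrm{retry}}$ independent draws. By Theorem~\ref{thm:main}(ii), this has probability at most $m(1-N^{-C})^{N_{\mathrm{retry}}}\le\delta/2$.

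(ii) In round $n$ of a phase, $|\alpha_i|\le2-2^{2-n}$. Given the past, the initial state is thus uniform on a cube of side $2^{1-R}$ in $\Ycal$. Apply Theorem~\ref{thm:main}(i) with error $\delta/(2m^2R)$, which $T_{\max}\ge CR$ permits. All rounds of the first $m$ phases are then clean with probability at least $1-\delta/2$. At the start of each of these phases, apply also Theorem~\ref{thm:main}(iv), with error $\delta/(2m^2)$, to each component with several groups. By the choice of $R$, the radius it provides is at least $2^{3-R}$. Assume that all these events occur.

Suppose that such a component is not cut during the phase. Then each of its rounds ends in consensus, so its agents use a common shift $\alpha^{(n)}$ in round $n$. If this round ends at $+1$, its initial state is not in $\Acal^-$. But $\Acal^-$ contains $y+(\alpha^*+2^{3-R})\one$ and, since $F$ preserves order, every smaller state. Hence $\alpha^{(n)}+2^{-R}>\alpha^*+2^{3-R}$, and so $\alpha^{(n)}-\alpha^*>2^{2-R}$. Likewise, $\alpha^*-\alpha^{(n)}>2^{2-R}$ if the round ends at $-1$.

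Every update is therefore directed toward $\alpha^*$. Starting from $|\alpha^{(1)}-\alpha^*|\le2$, induction gives $|\alpha^{(n)}-\alpha^*|\le2^{2-n}$, which is a contradiction for $n=R$. So each phase cuts every component with several groups. After at most $m-1$ phases the components are the groups, and the next phase deletes nothing.
\end{proof}

\section{Application to Stochastic Block Models}\label{sec:sbm}

In a stochastic block model (SBM), edges are independent and their probabilities depend only on the groups of their ends. External links are then spread evenly, and the second inequality in~\eqref{eq:ass} comes for free.

\begin{proposition}\label{prop:sbm}
Fix $m$, $\beta>0$, $K>1$, $h\in(0,1/2]$ and $\varepsilon<(K-1)/(2K)$. Consider an SBM with $m$ groups of size at least $\beta N$, whose largest edge probability $p$ satisfies $Np\ge\beta\log N$. Suppose that, with probability $1-o(1)$, every node has $\xi_i\le\varepsilon$ and at least $\beta Np$ neighbors in its group. Then, with probability $1-o(1)$, Assumption~\ref{ass:main} holds hereditarily with parameters independent of $N$.
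\end{proposition}

\begin{proof}
For independent edges with probabilities at most $p$ and $Np\ge\beta\log N$, the spectral norm $\|A-\mathbb EA\|_2$ is $O(\sqrt{Np})$ with probability $1-o(1)$~\cite[Theorem~5.2]{lei}. The same then holds for $E=A-\bar A$, where $\bar A$ is the block-constant matrix obtained by filling in the diagonal of $\mathbb EA$. By the hypothesis and Chernoff's bound, all degrees are of order $Np$. The row sums of $\bar A$ are constant on groups and $\|E\one\|_2=O(N\sqrt p)$, so these row sums are of order $Np$ too.

Let $\bar P$ be the row normalization of $\bar A$. For $u\in\R^N$, the vector $v=\bar Pu$ satisfies $\Pi v=0$ and $\|v\|_\infty=O(\|u\|_2/\sqrt N)$. Moreover,
\[
D(Pu-v)=Eu-\mathrm{diag}(E\one)\,v .
\]
Hence $\|Pu-v\|_2=O((Np)^{-1/2})\|u\|_2$. Since degrees are comparable, $\|\Pi P\|=O((Np)^{-1/2})$. Since groups have linear size, $\|\cdot\|_c=O(\|\cdot\|)$. So (b) and (c) hold with any fixed $\theta,\chi>0$ once $N$ is large. The bounds on $E$ and on the degrees pass to every union of groups, and so does the conclusion.
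\end{proof}

\begin{corollary}[Exact recovery threshold]\label{cor:sbm}
Consider two groups of size $N/2$, with edge probabilities $a\log N/N$ inside and $b\log N/N$ across, where $b>0$ and $\sqrt a-\sqrt b>\sqrt2$. There is $K_0(a,b)$ such that, for all fixed $K\ge K_0$ and $h\in(0,1/2]$, both algorithms, tuned as in Corollary~\ref{cor:rec} with $\delta=1/N$, recover the groups with probability $1-o(1)$. Algorithm~\ref{algo:bis} needs $O(\log^2N)$ steps.
\end{corollary}

\begin{proof}
Let $X_i$ be the number of internal neighbors of $i$ minus the number of external ones, and let $e^\tau=\sqrt{a/b}$. Markov's inequality for $e^{-\tau X_i}$ gives
\[
\Pr(X_i\le\zeta\log N)\le N^{\tau\zeta-(\sqrt a-\sqrt b)^2/2+o(1)},
\]
which is $o(1/N)$ for small $\zeta>0$. So, with probability $1-o(1)$, all nodes have $X_i>\zeta\log N$ and $d_i=O(\log N)$. Then $\xi_i=1/2-X_i/(2d_i)\le\varepsilon$ for some $\varepsilon(a,b)<1/2$. Take $K_0>1/(1-2\varepsilon)$ and apply Proposition~\ref{prop:sbm} and Corollary~\ref{cor:rec}.
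\end{proof}

No algorithm, centralized or not, achieves exact recovery when $|\sqrt a-\sqrt b|<\sqrt2$~\cite{abbe}.

\section{Limitations and Discussion}\label{sec:limits}

\emph{Assumptions.} Theorem~\ref{thm:main} asks more of the graph than~\cite[Theorem~1]{rnp}, as Proposition~\ref{prop:counter} shows it must. For $K\ge4$ and groups with small $\rho$, Propositions~\ref{prop:worst} and~\ref{prop:counter} determine the admissible external ratio only up to a factor of about ten. We do not explain the good experimental results that~\cite{rnp} reports for gains outside its indivisibility window. The proofs also use the piecewise linear action and $h\le1/2$.

\emph{Exponents.} The constants are not optimized, and we do not claim that the exponents in Theorem~\ref{thm:main}(ii)--(iii) are sharp. They enter the cost of Algorithm~\ref{algo:bis} only as multiplicative factors.

\emph{Tuning and stopping.} Setting $R$, $N_{\mathrm{retry}}$ and $T_{\max}$ requires bounds on $N$ and on the parameters. As in~\cite{rnp}, the stopping test requires the agents to agree on whether a cut occurred. The bisection itself is purely local.

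\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass:main}, exact separation in one round does not depend on a favorable start. Almost every initial state makes each group unanimous, typically in logarithmic time, and a network with several groups is split with at least inverse polynomial probability. When the assumption is hereditary, this certifies the whole recursion of RNP, and bisection reduces the certified number of rounds per split to $O(\log N)$. Finding the sharp form of the second inequality in~\eqref{eq:ass} remains open.

\end{document}
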